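# A Short Proof of the Delage–Ye Theorem on Data-Driven Optimization under Moment Uncertainty

Claude

*Autonomous unpublished manuscript*

Delage and Ye studied stochastic programs whose cost is a maximum of finitely many convex–concave functions and whose mean and covariance are uncertain. Their theorem says that the robust program can be solved in polynomial time. It also says that, when the model is fitted to independent samples from a distribution on a known bounded convex set, its value bounds the true expected cost with high probability. We give a short proof with the same constants. Polynomial time refers to approximate solution in the real-number oracle model with given size bounds, and the sample must be large enough for the model's parameters to be defined and positive. The computational part uses conditional means and no duality. The statistical part uses one explicit supermartingale and one linear inequality. Beyond elementary convexity and probability, the proofs import only the volume estimate for one step of the ellipsoid method.

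*Subject classifications:* Programming: stochastic. Statistics: estimation.
*Area of review:* Optimization.

## 1. Introduction

A decision maker who knows a distribution only through samples may wish to guard against every distribution whose moments resemble the observed ones. Following the minimax approach of Scarf (1958), Delage and Ye (2010) expressed this as the distributionally robust stochastic program

$$
\text{(DRSP)}\qquad \underset{x\in\mathcal X}{\text{minimize}}\quad \Phi(x)=\sup_{f\in\mathcal D}\ \mathbb E_f[h(x,\xi)] .
$$

Here, for $\Sigma_0\succ0$ and $\gamma_1,\gamma_2\ge0$, the set of distributions is

$$
\mathcal D=\mathcal D(\mathcal S,\mu_0,\Sigma_0,\gamma_1,\gamma_2)=\left\{f\ \middle|\ \begin{array}{l}\mathbb P_f(\xi\in\mathcal S)=1\\ (\mathbb E_f[\xi]-\mu_0)^{\mathsf T}\Sigma_0^{-1}(\mathbb E_f[\xi]-\mu_0)\le\gamma_1\\ \mathbb E_f[(\xi-\mu_0)(\xi-\mu_0)^{\mathsf T}]\preceq\gamma_2\Sigma_0\end{array}\right\}.
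$$

Their paper culminates in its Theorem 3, which combines polynomial solvability with a finite-sample guarantee.¹ We prove that theorem and the two results behind it: tractability for a possibly unbounded $\mathcal S$ (their Proposition 2), and a confidence region for the mean and covariance (their Theorem 2). We keep their structural assumptions.

ASSUMPTION 1. *The sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal S\subseteq\mathbb R^m$ are convex and have polynomial-time separation oracles.*

ASSUMPTION 2. *The cost is $h=\max_{1\le k\le K}h_k$, where each $h_k:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is convex in $x$ and concave in $\xi$. Values, subgradients in $x$ and supergradients in $\xi$ of each $h_k$ are available in polynomial time.*

The source statement leaves the conventions of the ellipsoid method implicit. We count oracle calls and real arithmetic operations, including square roots, and ask for a solution of accuracy $\epsilon$. Balls and separation for $\mathcal X$ are taken within its affine hull, which is given. The usual size bounds are collected in one number, which affects the running time only through its logarithm.

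ASSUMPTION 3. *A number $L\ge1$ is given with the following properties.*

1. *The set $\mathcal X$ lies between the balls of radii $1/L$ and $L$ about a given point.*
2. *The ellipsoid $\mathcal E=\{\xi:(\xi-\mu_0)^{\mathsf T}\Sigma_0^{-1}(\xi-\mu_0)\le L^{-2}\}$ lies in $\mathcal S$, and $|h_k|\le L$ on $\mathcal X\times\mathcal E$ for all $k$.*
3. *Each nonzero $\gamma_i$ lies in $[L^{-2},L^2]$.*

Such an $L$ exists whenever $\mathcal X$ is nonempty and bounded and, as Delage and Ye require, $\mu_0\in\operatorname{int}\mathcal S$.² The statistical results use neither $L$ nor the oracles.

Section 2 compares our argument with earlier ones. Section 3 proves tractability. Section 4 derives the confidence region and ends with the main result, Theorem 2.

## 2. Background

Delage and Ye dualize the inner maximization by the infinite-dimensional conic duality of Shapiro (2001), and then separate over a semi-infinite constraint. Two later routes are closer to ours. Han et al. (2015) reduce the inner problem to $K$ atoms by invoking Rogosinski's finite reduction theorem and merging atoms with Jensen's inequality. They turn to the dual when a decision $x$ is to be optimized. Zhen et al. (2021) avoid semi-infinite duality through a finite-dimensional theory of conjugates, closed perspectives and Slater points. Kuhn et al. (2025) survey the subject.

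The finite program in Section 3.1 is essentially that of Han et al. We reach it in one step by conditioning on the active piece of the cost, an idea familiar from moment problems (see, *e.g.*, Bertsimas et al. (2010)). We also keep all weights positive and never need a worst case to be attained. Consequently the proof needs no finite reduction theorem, no closure of perspectives and no exchange of minimum and maximum. Cutting with a nearly worst distribution is an established technique; see Tian and Zeng (2026), and Chen et al. (2026) for a related best-response method. Lemma 2 is the classical analysis of the ellipsoid method (see Nemirovski and Yudin (1983) and Nemirovski et al. (2010)). We include its proof to account for the error of the inner solution.

On the statistical side, Delage and Ye quote a bound for the mean from Shawe-Taylor and Cristianini (2003). They treat the two extreme eigenvalues of the covariance with the inequality of McDiarmid (1998) and a separate estimate of expectations. They then remove an unknown radius through a nonlinear inequality, whose analysis is omitted, and a second use of the confidence region. Matrix concentration results such as those of So (2011) and Tropp (2012) can give better bounds, but they rest on noncommutative moment or trace inequalities.

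We treat second moments as vectors, as Shawe-Taylor and Cristianini did. Measuring these vectors by their diameter gives exactly the Delage–Ye covariance constant, so one lemma covers the mean and both ends of the spectrum. That lemma is a known consequence of McDiarmid's inequality. We prove it directly with a square-root potential, which handles the expectation and the tail together. The potential comes from online learning (Abernethy et al. (2008)), and related routes to tail bounds appear in Juditsky and Nemirovski (2008) and Rakhlin and Sridharan (2017). Finally, a linear inequality removes the unknown radius on the same event. Our contribution is this shorter route to the whole theorem.

## 3. Robust Stochastic Programming without Duality

Substituting $\xi=\mu_0+T\xi'$, where $TT^{\mathsf T}=\Sigma_0$ is a Cholesky factorization, preserves the assumptions. Throughout this section we therefore take $\mu_0=0$ and $\Sigma_0=I$.

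### 3.1. The Moment Problem on $K$ Conditional Means

Replacing a random vector by a conditional expectation keeps its mean and can only decrease its second moment matrix. This reduces the inner problem to $K$ atoms.

DEFINITION 1. Let $\mathcal Z$ be the set of $z=(p_k,y_k)_{k=1}^K\in(\mathbb R\times\mathbb R^m)^K$ with $\sum_kp_k=1$ such that, writing $w_k=y_k/p_k$,

$$
p_k>0,\qquad w_k\in\mathcal S,\qquad \Big\|\sum_k y_k\Big\|^2\le\gamma_1,\qquad \sum_kp_kw_kw_k^{\mathsf T}\preceq\gamma_2I. \tag{1}
$$

For $z\in\mathcal Z$, let $F(x,z)=\sum_kp_kh_k(x,w_k)$.

LEMMA 1. *Under Assumptions 1–3, $\Phi(x)=\sup_{z\in\mathcal Z}F(x,z)$ for every $x$.*

*Proof:* For $z\in\mathcal Z$, the distribution with mass $p_k$ at $w_k$ belongs to $\mathcal D$ and has expected cost at least $F(x,z)$.

Conversely, let $f\in\mathcal D$. Its expected cost is less than $+\infty$ because each $h_k(x,\cdot)$ has an affine majorant, so we may assume that it is finite. Fix $\theta\in(0,1)$ and generate a pair $(\xi,\kappa)$ as follows. With probability $1-\theta$, draw $\xi$ from $f$ and let $\kappa$ be the first index maximizing $h_k(x,\xi)$. Otherwise, set $\xi=0$ and draw $\kappa$ uniformly from $\{1,\dots,K\}$. The law of $\xi$ is still in $\mathcal D$, and each $p_k=\mathbb P(\kappa=k)$ is positive.

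Put $w_k=\mathbb E[\xi\mid\kappa=k]$ and $y_k=p_kw_k$. Then $w_k\in\mathcal S$ by convexity, $\sum_ky_k=\mathbb E[\xi]$, and $w_kw_k^{\mathsf T}\preceq\mathbb E[\xi\xi^{\mathsf T}\mid\kappa=k]$. Thus $z\in\mathcal Z$. By Jensen's inequality,

$$
F(x,z)\ \ge\ \mathbb E[h_\kappa(x,\xi)]\ =\ (1-\theta)\,\mathbb E_f[h(x,\xi)]+\frac\theta K\sum_kh_k(x,0).
$$

Let $\theta\to0$. □

### 3.2. Solving the Distributionally Robust Program

We use the following fact (Grötschel et al. (1988), Chapter 3). Given an ellipsoid in $\mathbb R^d$ cut by a hyperplane through its center, one can compute in $O(d^2)$ operations an ellipsoid that contains the chosen half and has at most $e^{-1/(2d+2)}$ times the original volume.

LEMMA 2. *In a given affine space of dimension $d$, let $C$ be a convex set lying between given concentric balls $B$ and $B'$ of radii $0<r\le\rho$. Let $g:C\to\mathbb R$ be convex with $\sup_Bg-\inf_Cg\le V$, and let $\eta\ge0$. Suppose that an oracle decides whether a point $z$ lies in $C$ and returns an affine function $\ell$ such that:*

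1. *if $z\notin C$, then $\ell$ is nonconstant and $\ell\le\ell(z)$ on $C$;*
2. *if $z\in C$, then $\ell\le g$ on $C$ and $\ell(z)\ge g(z)-\eta$.*

*For $0<\epsilon\le V$, one can find $z^*\in C$ with $g(z^*)\le\inf_Cg+\epsilon+\eta$ in at most $N=1+\lfloor2d(d+1)\ln(\rho V/(r\epsilon))\rfloor$ ellipsoid steps.*

*Proof:* Start from $B'$. At each center $z_t$, obtain $\ell_t$ and keep the half where $\ell_t\le\ell_t(z_t)$. If $\ell_t$ is constant, then $z_t$ is feasible and $\eta$-optimal, and we stop. Otherwise, after $N$ steps, let $z^*$ be the feasible center with the least value of $\ell_t(z_t)$. There is one, since the first center is feasible.

Fix $z\in C$ and put $\theta=\epsilon/V$. The ball $(1-\theta)z+\theta B$ lies in $C$, and $g\le g(z)+\epsilon$ on it. Its volume exceeds that of the last ellipsoid, so one of its points $u$ was discarded at some step $t$. Since $u\in C$, the center $z_t$ was feasible, and

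$$
g(z^*)-\eta\le\ell_t(z_t)<\ell_t(u)\le g(u)\le g(z)+\epsilon.\qquad\square
$$

PROPOSITION 1. *Under Assumptions 1–3, for $\epsilon\in(0,1)$, one can evaluate $\Phi$ to within $\epsilon$ at any point of $\mathcal X$, and find $x^*\in\mathcal X$ with $\Phi(x^*)\le\inf_{\mathcal X}\Phi+\epsilon$. Both take time polynomial in $n$, $m$, $K$ and $\ln(L/\epsilon)$.*

*Proof:* We apply Lemma 2 first to $-F(x,\cdot)$ on $\mathcal Z$ and then to $\Phi$ on $\mathcal X$. For $\mathcal Z$ we work in the affine space $\sum_kp_k=1$, adding the equation $\sum_ky_k=0$ if $\gamma_1=0$, and the equations $y_k=0$ if $\gamma_2=0$. Let $z_0$ be the point with all $p_k=1/K$ and all $y_k=0$.

*Cuts.* Let $\phi_1,\dots,\phi_K$ be convex, and let $a_k+b_k^{\mathsf T}\xi$ be an affine minorant of $\phi_k$ that is exact at $w_k$. For every $z'$ with positive weights,

$$
\sum_kp_k'\,\phi_k(y_k'/p_k')\ \ge\ \sum_k\big(a_kp_k'+b_k^{\mathsf T}y_k'\big),\qquad\text{with equality at }z'=z. \tag{2}
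$$

So the left side is convex in $z'$, and the right side supports it at $z$. With $\phi_k=-h_k(x,\cdot)$, this answers feasible queries with $\eta=0$. With $\phi_k(\xi)=(v^{\mathsf T}\xi)^2$ for each $v$, it shows that the last constraint in (1) is convex. The first two constraints describe the convex cone over $\mathcal S$, and the third is convex, so $\mathcal Z$ is convex.

For $z\notin\mathcal Z$, choose $\ell(z')$ according to the first constraint in (1) that fails:

1. If $p_k\le0$, take $-p_k'$.
2. If $w_k\notin\mathcal S$, take $a^{\mathsf T}(y_k'-p_k'w_k)$, where the oracle gives $a\ne0$ with $a^{\mathsf T}(\xi-w_k)\le0$ on $\mathcal S$.
3. If the mean constraint fails, take $(\sum_ky_k)^{\mathsf T}\sum_ky_k'$.
4. Otherwise, symmetric Gaussian elimination finds $v$ with $\sum_kp_k(v^{\mathsf T}w_k)^2>\gamma_2\|v\|^2$. Take the right side of (2) for $\phi_k(\xi)=(v^{\mathsf T}\xi)^2$.

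In each case $\ell\le\ell(z)$ on $\mathcal Z$. The inequality is strict at $z_0$ (in case 2 because $0\in\operatorname{int}\mathcal S$), so $\ell$ is nonconstant.

*Sizes.* Within distance $r=1/(2KL)$ of $z_0$ we have $p_k\ge1/(2K)$ and $\|w_k\|\le1/L$. This ball therefore lies in $\mathcal Z$, and $F\ge-L$ on it. On $\mathcal Z$, the last constraint gives $\|y_k\|^2\le p_kL^2$, so we may take $\rho=2L$. Since $|h_k(x,\cdot)|\le L$ on the ball of radius $1/L$, its supergradients at $0$ have norm at most $2L^2$. Hence, on $\mathcal X\times\mathcal Z$,

$$
F\le L+2L^2\sum_k\|y_k\|\le L+2KL^3 .
$$

Thus $V=4KL^3$ serves for $-F(x,\cdot)$ and, by Lemma 1, for $\Phi$.

*The two minimizations.* Given $x\in\mathcal X$, Lemmas 1 and 2 produce in polynomial time a point $z\in\mathcal Z$ with $\Phi(x)-\epsilon/2\le F(x,z)\le\Phi(x)$. Subgradients of the $h_k(\cdot,w_k)$ at $x$ then give an affine $\ell$ with

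$$
\ell\le F(\cdot,z)\le\Phi,\qquad \ell(x)\ge\Phi(x)-\epsilon/2 .
$$

Together with separation for $\mathcal X$, this is the oracle of Lemma 2 for the convex function $\Phi$, with $\eta=\epsilon/2$. Applying that lemma with accuracy $\epsilon/2$ gives $x^*$. □

## 4. Guarantees for Data-driven Problems

Let $\xi_1,\dots,\xi_M$ be independent samples from a distribution $f$ with mean $\mu$ and covariance $\Sigma$, and write

$$
\hat\mu=\frac1M\sum_i\xi_i,\qquad\hat\Sigma=\frac1M\sum_i(\xi_i-\hat\mu)(\xi_i-\hat\mu)^{\mathsf T}.
$$

For $R^2\ge m$ and $\delta\in(0,1)$, the constants of Delage and Ye are

$$
\alpha(R,\delta)=\frac{\sqrt{R^4-m}+R^2\sqrt{\ln(4/\delta)}}{\sqrt M},\qquad \beta(R,\delta)=\frac{R^2}{M}\Big(2+\sqrt{2\ln(2/\delta)}\Big)^2 .
$$

They denote these by $\alpha(\delta/4)$ and $\beta(\delta/2)$. Both increase with $R$ and decrease with $\delta$. We will use freely that, for $A\succ0$, the inequality $v^{\mathsf T}A^{-1}v\le s$ is equivalent to $vv^{\mathsf T}\preceq sA$.

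### 4.1. One Inequality for the Empirical Mean and Covariance

LEMMA 3. *Let $Y_1,\dots,Y_M$ be independent copies of a centered random vector $Y$ in a Euclidean space. Suppose that $\mathbb E\|Y\|^2\le\sigma^2$ and that $Y$ takes values in a set of diameter at most $D$, where $\sigma\ge0$ and $D>0$. For $t>0$, with probability at least $1-e^{-t}$,*

$$
\Big\|\frac1M\sum_iY_i\Big\|\le\frac{\sigma+D\sqrt{t/2}}{\sqrt M}.
$$

*Proof:* Consider

$$
U_j=\sqrt{\|Y_1+\dots+Y_j\|^2+(M-j)\sigma^2},
$$

which runs from $U_0=\sigma\sqrt M$ to $U_M=\|\sum_iY_i\|$. Let $\mathbb E_j$ denote expectation given $Y_1,\dots,Y_{j-1}$. Expanding the square gives $\mathbb E_j[U_j^2]\le U_{j-1}^2$, so $\mathbb E_j[U_j]\le U_{j-1}$. Also, $U_j$ is a 1-Lipschitz function of $Y_j$, so it conditionally lies in an interval of length $D$.

We now argue as in Hoeffding (1963). The second derivative of $\lambda\mapsto\ln\mathbb E_j[e^{\lambda U_j}]$ is the variance of a distribution on that interval, and is therefore at most $D^2/4$. For $\lambda>0$, Taylor's formula gives

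$$
\mathbb E_j[e^{\lambda U_j}]\le e^{\lambda U_{j-1}+\lambda^2D^2/8}.
$$

Iterating and applying Markov's inequality, we get $\mathbb P(U_M>U_0+s)\le e^{-\lambda s+M\lambda^2D^2/8}$. Take $s=D\sqrt{Mt/2}$ and $\lambda=4s/(MD^2)$. □

THEOREM 1. *Suppose that $\Sigma\succ0$ and that $(\xi-\mu)^{\mathsf T}\Sigma^{-1}(\xi-\mu)\le R^2$ almost surely. Let $\delta\in(0,1)$, $\alpha=\alpha(R,\delta)$ and $\beta=\beta(R,\delta)$. With probability greater than $1-\delta$,*³

$$
(\hat\mu-\mu)^{\mathsf T}\Sigma^{-1}(\hat\mu-\mu)\le\beta,\qquad(1-\alpha-\beta)\Sigma\preceq\hat\Sigma\preceq(1+\alpha)\Sigma. \tag{3}
$$

*Proof:* The statement is invariant under invertible affine maps, so take $\mu=0$ and $\Sigma=I$. Then $m=\mathbb E\|\xi\|^2\le R^2$. Lemma 3 with $Y=\xi$, $\sigma=R$ and $D=2R$ gives $\|\hat\mu\|^2\le\beta$, except with probability at most $\delta/2$.

Next take $Y=\xi\xi^{\mathsf T}-I$ with the Frobenius norm. We have $\mathbb E\|Y\|_F^2=\mathbb E\|\xi\|^4-m\le R^4-m$. We may take $D=\sqrt2R^2$, because for $\|u\|,\|v\|\le R$,

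$$
\|uu^{\mathsf T}-vv^{\mathsf T}\|_F^2=\|u\|^4+\|v\|^4-2(u^{\mathsf T}v)^2\le2R^4 .
$$

By Lemma 3, the matrix $W=M^{-1}\sum_i\xi_i\xi_i^{\mathsf T}-I$ satisfies $\|W\|_F\le\alpha$, except with probability at most $\delta/4$. When both bounds hold, $-\alpha I\preceq W\preceq\alpha I$ and $0\preceq\hat\mu\hat\mu^{\mathsf T}\preceq\beta I$. The identity $\hat\Sigma=I+W-\hat\mu\hat\mu^{\mathsf T}$ now gives (3). □

### 4.2. The Data-driven DRSP

The radius $R$ depends on the unknown moments. When $f$ is concentrated on a known bounded set $\mathcal S$, Delage and Ye replace it as follows.

DEFINITION 2. Fix $0<\bar\delta\le\delta<1$, and let $c=(2+\sqrt{2\ln(4/\delta)})/\sqrt M$. Let $\hat R$ be $\sup_{\xi\in\mathcal S}\|\hat\Sigma^{-1/2}(\xi-\hat\mu)\|$, or any upper bound on it. Set

$$
\bar R^2=\frac{\hat R^2}{1-(\hat R^2+2)c},\qquad\bar\alpha=\alpha(\bar R,\bar\delta),\qquad\bar\beta=\beta(\bar R,\bar\delta),
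$$

$$
\gamma_1=\frac{\bar\beta}{1-\bar\alpha-\bar\beta},\qquad\gamma_2=\frac{1+\bar\beta}{1-\bar\alpha-\bar\beta}.
$$

Call the sample *admissible* if these parameters are defined and positive, that is, if $\hat\Sigma\succ0$, $(\hat R^2+2)c<1$ and $\bar\alpha+\bar\beta<1$.

Averaging over the sample shows that $\hat R^2\ge m$, so the square root in $\bar\alpha$ is real. The choice $\bar\delta=1-\sqrt{1-\delta}$ gives exactly the parameters of Delage and Ye. Their sample-size condition (13) implies $(\hat R^2+2)c<1$. The other two requirements are their standing conditions $\Sigma_0\succ0$ and $\gamma_1,\gamma_2\ge0$.⁴

THEOREM 2 (Delage and Ye). *Let $f$ be concentrated on a bounded convex set $\mathcal S$, and let $h$ be as in Assumption 2. For an admissible sample, consider the DRSP over $\hat{\mathcal D}=\mathcal D(\mathcal S,\hat\mu,\hat\Sigma,\gamma_1,\gamma_2)$.*

*(a) The point $\hat\mu$ is interior to $\mathcal S$. Under Assumptions 1–3, given $\hat\mu,\hat\Sigma,\gamma_1,\gamma_2$ and $\epsilon\in(0,1)$, an $\epsilon$-optimal $x^*\in\mathcal X$ can be found in time polynomial in $n$, $m$, $K$ and $\ln(L/\epsilon)$.*

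*(b) There is an event of probability greater than $1-\delta$ on which every admissible sample satisfies $f\in\hat{\mathcal D}$, and hence*

$$
\mathbb E_f[h(x,\xi)]\le\Phi(x)\qquad\text{for all }x\in\mathcal X,\text{ including }x=x^*.
$$

*Proof:* (a) For a unit vector $v$, the numbers $s_i=v^{\mathsf T}\hat\Sigma^{-1/2}(\xi_i-\hat\mu)$ have average $0$ and average square $1$, and they are at least $-\hat R$. If $s$ is the largest of them, then

$$
0\le\frac1M\sum_i(s-s_i)(s_i+\hat R)=s\hat R-1 .
$$

So the convex hull of the normalized sample contains the ball of radius $1/\hat R$ about $0$, and $\hat\mu\in\operatorname{int}\mathcal S$. The rest is Proposition 1.

(b) If $\Sigma$ is singular, the sample almost surely lies in a hyperplane and is not admissible. Otherwise, by affine invariance, take $\mu=0$ and $\Sigma=I$. Apply Theorem 1 with the deterministic radius $R=\sup_{\xi\in\mathcal S}\|\xi\|<\infty$, and consider an admissible sample satisfying (3).

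Since $\alpha\le cR^2$ and $\beta\le c^2R^2$, we have $\hat\Sigma\preceq(1+cR^2)I$ and $\|\hat\mu\|\le cR$. Every $\xi\in\mathcal S$ therefore satisfies

$$
\|\xi\|^2\le\|\xi-\hat\mu\|^2+2\xi^{\mathsf T}\hat\mu\le\hat R^2(1+cR^2)+2cR^2 .
$$

Taking the supremum gives $R^2\le\hat R^2+(\hat R^2+2)cR^2$. This inequality is linear in $R^2$ and says precisely that $R\le\bar R$.

Hence $\alpha\le\bar\alpha$ and $\beta\le\bar\beta$, and (3) yields $I\preceq\hat\Sigma/(1-\bar\alpha-\bar\beta)$. It follows that

$$
\hat\mu\hat\mu^{\mathsf T}\preceq\bar\beta I\preceq\gamma_1\hat\Sigma,\qquad \mathbb E_f[(\xi-\hat\mu)(\xi-\hat\mu)^{\mathsf T}]=I+\hat\mu\hat\mu^{\mathsf T}\preceq(1+\bar\beta)I\preceq\gamma_2\hat\Sigma .
$$

These are the two moment constraints defining $\hat{\mathcal D}$. □

REMARK 1. Admissibility depends on the data, as does the sample-size condition of Delage and Ye. Part (b) bounds the probability that the condition holds and the guarantee fails. If we set $\Phi\equiv+\infty$ and choose $x^*$ arbitrarily for an inadmissible sample, then $\mathbb E_f[h(x^*,\xi)]\le\Phi(x^*)$ holds with probability greater than $1-\delta$.

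REMARK 2. The proof uses the confidence region only once. One may therefore take $\bar\delta=\delta$, which gives smaller values of $\gamma_1$ and $\gamma_2$ than the original choice. The second of the two lower bounds on $M$ in their condition (13) is not needed.

## Notes

¹ Numbered results and equations of Delage and Ye refer to their draft of February 20, 2008.

² A finite convex–concave function on $\mathbb R^n\times\mathbb R^m$ is continuous (Rockafellar (1970), Theorem 35.1), and so is bounded on bounded sets. Some size information is unavoidable in the oracle model. For example, no fixed number of separation queries can locate a point of an arbitrarily short subinterval of $[0,1]$. We make no claim about bit complexity or exact minimizers.

³ Their inequality (12c) is printed with $1-\alpha$ in the denominator. The intended factor is $1+\alpha$, as in their Corollary 2 and in (3).

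⁴ The requirement $\bar\alpha+\bar\beta<1$ does not follow from their condition (13). The values $\delta=0.05$, $\hat R=5$ and $M=20000$ satisfy (13) but give $\bar\alpha>1$. Then $\gamma_2<0$, and the set of distributions is empty.

## References

Abernethy, J., P. L. Bartlett, A. Rakhlin, A. Tewari. 2008. Optimal strategies and minimax lower bounds for online convex games. *Proceedings of the Conference on Learning Theory*.

Bertsimas, D., X. V. Doan, K. Natarajan, C.-P. Teo. 2010. Models for minimax stochastic linear optimization problems with risk aversion. *Mathematics of Operations Research* **35**(3) 580–602.

Chen, G., S. Fattahi, S. Shafiee. 2026. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075.

Delage, E., Y. Ye. 2010. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research* **58**(3) 595–612.

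Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Han, S., M. Tao, U. Topcu, H. Owhadi, R. M. Murray. 2015. Convex optimal uncertainty quantification. *SIAM Journal on Optimization* **25**(3) 1368–1387.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**(301) 13–30.

Juditsky, A., A. Nemirovski. 2008. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813.

Kuhn, D., S. Shafiee, W. Wiesemann. 2025. Distributionally robust optimization. *Acta Numerica* **34**. arXiv:2411.02549.

McDiarmid, C. 1998. Concentration. *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 195–248.

Nemirovski, A., S. Onn, U. G. Rothblum. 2010. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research* **35**(1) 52–78.

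Nemirovski, A., D. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Rakhlin, A., K. Sridharan. 2017. On equivalence of martingale tail bounds and deterministic regret inequalities. *Proceedings of the Conference on Learning Theory*.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press.

Scarf, H. 1958. A min-max solution of an inventory problem. *Studies in the Mathematical Theory of Inventory and Production*, 201–209.

Shapiro, A. 2001. On duality theory of conic linear problems. *Semi-Infinite Programming: Recent Advances*. Kluwer, 135–165.

Shawe-Taylor, J., N. Cristianini. 2003. Estimating the moments of a random vector with applications. *Proceedings of GRETSI 2003*, 47–52.

So, A. M.-C. 2011. Moment inequalities for sums of random matrices and their applications in optimization. *Mathematical Programming* **130** 125–151.

Tian, Y., B. Zeng. 2026. A primal perspective on distributionally robust optimization: An investigation on modeling and solution strategies. arXiv:2608.04123.

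Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Zhen, J., D. Kuhn, W. Wiesemann. 2021. A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760.
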